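\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\RP}{\mathrm{RP}}

\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}

\title{Exact sample size and risk of $\ell_q$ optimization\\ in linear regression with correlated design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the covariance $\Sigma$ of a Gaussian design governs the global solutions of the $\ell_q$ minimization and $\ell_q$ regularization problems, $0<q\le1$. The answer is expressed through an effective sparsity $k_0$, a deterministic function of $\Sigma$ and the true parameter. For an arbitrary $\Sigma$, we give necessary and sufficient sample sizes that agree up to constants and a small change of margin. When $\Sigma$ has unit diagonal and its norm is subpolynomial in the ratio $n/m$ of dimension to sample size, we prove under a margin condition that recovery has a sharp threshold at $m=\alpha_qk_0\log(n/m)$, with $\alpha_q$ explicit. The matrix $\Sigma$ may be singular. In particular, a $q$-restricted eigenvalue $\phi$ costs exactly a factor $\phi^{-2q/(2-q)}$ in the worst case, where the known bound and the $\ell_1$ method pay $\phi^{-2}$. For noisy data we reduce $\ell_q$ regularization to a deterministic problem, which gives its optimal value, training error and prediction risk on both sides of the threshold.
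\end{abstract}

\section{Introduction}

Consider the linear regression model
\begin{equation}\label{model}
y=X\beta^*+e,
\end{equation}
where the rows of $X\in\R^{m\times n}$ are independent $\mathcal N(0,\Sigma)$ vectors, the noise $e\sim\mathcal N(0,\sigma^2\mathbb I_m)$ is independent of $X$, and $\beta^*$ has $s$ nonzero entries. For $m\ll n$ and $0<q\le1$, two standard estimators are the solutions of
\[
(\CP_{q,\epsilon})\quad\min\|\beta\|_q\ \ \text{s.t.}\ \ \|y-X\beta\|_2\le\epsilon,
\qquad\quad
(\RP_{q,\lambda})\quad\min\ \frac1{2m}\|y-X\beta\|_2^2+\lambda\|\beta\|_q^q .
\]
One wants to know how many samples they need and what error they make. Since covariates are rarely independent, a useful answer has to be a function of $\Sigma$.

\subsection{$\ell_1$ Optimization Problems}

For $q=1$ both questions are well understood. With $\Sigma=\mathbb I_n$ and $m\ll n$, recovery of a given parameter sets in at $m=2s\log(n/m)$ \cite{DT}. For a general invertible $\Sigma$, the threshold is the statistical dimension of a convex cone \cite{ALMT}. The exact risk of the Lasso was found in \cite{BM} for independent designs and in \cite{CMW} for well-conditioned correlated ones. If $\Sigma^{1/2}$ satisfies the restricted eigenvalue condition (REC) of \cite{BRT} with modulus $\phi$, then of order $\phi^{-2}s\log n$ samples suffice \cite{RWY}. The exact results all depend on convexity.

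\subsection{$\ell_q$ Optimization Problems}

The case for $q<1$ rests on two claims: it needs fewer samples, and it tolerates worse designs. For independent Gaussian designs, the first claim is supported by the bounds in \cite{CS,Sto,WXT}, and a replica analysis is given in \cite{ZMWWL}. Replica formulas for some nonconvex estimators with $m$ proportional to $n$ are proved in \cite{VDGK}. Error rates for concave penalties, without sharp constants, are in \cite{ZZ}.

The second claim is expressed by the $q$-REC of Hu et al.\ \cite{Hu} and Li et al.\ \cite{Li}, which becomes weaker as $q$ decreases. The work closest to ours is \cite[Section 4]{Li}. It proves that both estimators are stable when $\Sigma$ has unit diagonal, $\Sigma^{1/2}$ satisfies the $q$-REC$(s,t,a)$ with modulus $\phi$, and
\begin{equation}\label{old}
m>c\,\phi^{-2}\Big(\sqrt{s+t}+a\sqrt s\,(as/t)^{1/q-1}\Big)^2\log n .
\end{equation}
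This condition is only sufficient, and it depends on $\phi$ in the same way for every $q$. It leaves open whether a smaller $q$ reduces the number of samples lost to correlation.

\subsection{Contributions of This Paper}

We show that the relevant quantity is the effective sparsity $k_0$, given by
\[
k_0^{1-q/2}=\sup_{h}\frac{\|\beta^*\|_q^q-\|\beta^*-h\|_q^q}{\|\Sigma^{1/2}h\|_2^q}.
\]
Theorem \ref{thm-any} holds for every $\Sigma$ and every $m,n$. It identifies the order of the sample size with a squared Gaussian width evaluated at the effective sparsity. It also replaces $\phi^{-2}$ in \eqref{old} by $\phi^{-2q/(2-q)}$ (Corollary \ref{cor-rec}).

The main results are exact. They assume that $\Sigma$ has unit diagonal and $\|\Sigma\|=(n/m)^{o(1)}$, and they involve the constants
\begin{equation}\label{cq}
c_q:=\frac{2-q}{q}\Big(\frac{2-q}{2-2q}\Big)^{1-q}\quad(c_1:=1),\qquad \alpha_q:=2c_q^{-2/(2-q)} .
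\end{equation}
Theorem \ref{thm-CP} locates the transition of $\ell_q$ minimization at
\[
m=\alpha_q\,k_0\log(n/m).
\]
Below it even noiseless recovery fails. Above it recovery is stable, under a margin condition of $q$-REC type. Among designs with modulus $\phi$, the worst case is exactly $\alpha_q\phi^{-2q/(2-q)}s\log(n/m)$. For instance,
\[
\ell_1\ \text{needs}\ \ 2\phi^{-2}s\log(n/m)\ \ \text{samples},\qquad
\ell_{2/3}\ \text{needs}\ \ \tfrac12\phi^{-1}s\log(n/m).
\]
So the advantage of $q<1$ grows polynomially as the design deteriorates. Theorem \ref{thm-RP} treats noisy data. It shows that $(\RP_{q,\lambda})$ is asymptotically equivalent to a population problem in which the squared loss is replaced by a Huber-type loss. The prediction risk is that of the population solution, plus an explicit overfitting term proportional to $1-q$.

The difficulty is that a variable can reduce the residual for two reasons: it may be correlated with the residual in the population, or only by chance in the sample. Chance variables may also be correlated with each other. Lemma \ref{lem-dec} separates these effects. It splits any sparse vector into nearly orthogonal pieces, each drawn from a small deterministic family. Lemma \ref{lem-path} then gives the exact $\ell_q$ cost of the chance pieces.

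Several tools are borrowed. We use Maurey's random rounding \cite{Pis}, Gordon's inequalities \cite{Gor85,Gor88}, the sorting into blocks of \cite{CRT}, and restricted invertibility \cite{SS}. Successive approximation in quasi-normed spaces is classical; see \cite{GK} and, for sparse recovery, \cite{SY}. The encoding in Lemma \ref{lem-dec} is modelled on the fingerprint method of \cite{KW}, and the nested union bound on the generalized random energy model \cite{Der}. The greedy construction in Proposition \ref{prop-up} is a damped form of the encoder in \cite{VST}.

Section 2 introduces the effective sparsity, and Section 3 treats arbitrary covariances. Section 4 computes the cost of fitting by chance. Section 5 derives the exact threshold and risk, and Section 6 gives examples.

Throughout, $q\in(0,1]$ is fixed, $J:={\rm supp}(\beta^*)$ and $s:=|J|\ge1$. The vector $\delta_A$ agrees with $\delta$ on $A$ and vanishes elsewhere. We write $\langle\delta,\delta'\rangle_\Sigma:=\delta^\top\Sigma\delta'$ and $\|\delta\|_\Sigma:=\|\Sigma^{1/2}\delta\|_2$, and $\|\Sigma\|$ is the operator norm. A solution always means a global solution. In asymptotic statements, ``with high probability'' means with probability tending to one. We often use that $\|\cdot\|_q^q$ is subadditive.

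\section{Effective Sparsity and Restricted Eigenvalue Conditions}

We first recall the condition of \cite{Li}. For $A\subseteq\{1,\dots,n\}$, let $A(\delta;t)$ index the $t$ largest entries of $\delta$ outside $A$ in absolute value. A matrix $M$ satisfies the $q$-REC$(s,t,a)$ if
\[
\phi_q(s,t,a,M):=\min\Big\{\frac{\|M\delta\|_2}{\|\delta_{A\cup A(\delta;t)}\|_2}:\ \delta\ne0,\ |A|\le s,\ \|\delta_{A^c}\|_q^q\le a\|\delta_A\|_q^q\Big\}>0 .
\]

\begin{Definition}
For $0\le\nu<1$, let
\[
\Gamma_\nu(h):=\|\beta^*\|_q^q-\|\beta^*-h\|_q^q+\nu\|h\|_q^q .
\]
The effective sparsity with margin $\nu$, denoted by $k_\nu$, is the least $k\ge0$ such that
\begin{equation}\label{knu}
\Gamma_\nu(h)\le k^{1-q/2}\|h\|_\Sigma^q\quad\text{for all }h\in\R^n,
\end{equation}
and $k_\nu:=\infty$ if there is no such $k$. We say that $X$ recovers $\beta^*$ with margin $\nu$ if $\Gamma_\nu(\delta)<0$ for every nonzero $\delta\in\ker X$.
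\end{Definition}

Recovery with margin $0$ says that $\beta^*$ is the unique solution of the noiseless problem $(\CP_{q,0})$. The $q$-REC bounds the effective sparsity as follows.

\begin{Proposition}\label{prop-rec}
Let $a\ge1$ and $\phi:=\phi_q(s,t,a,\Sigma^{1/2})>0$. For $0\le\nu\le\frac{a-1}{a+1}$,
\[
k_\nu\le(1+\nu)^{2/(2-q)}\,\phi^{-2q/(2-q)}\,s .
\]
\end{Proposition}
\begin{proof}
Subadditivity gives $\Gamma_\nu(h)\le(1+\nu)\|h_J\|_q^q-(1-\nu)\|h_{J^c}\|_q^q$. If the right side is positive, then $\|h_{J^c}\|_q^q\le a\|h_J\|_q^q$, and hence $\|h_J\|_q^q\le s^{1-q/2}\|h_J\|_2^q\le s^{1-q/2}\phi^{-q}\|h\|_\Sigma^q$.
\end{proof}

Next we attach a Gaussian width to each level of sparsity. For $k>0$ and $g\sim\mathcal N(0,\mathbb I_n)$, let
\[
T_k:=\{\delta:\|\delta\|_\Sigma\le1,\ \|\delta\|_q^q\le k^{1-q/2}\},\qquad
\omega(k):=\E\max_{\delta\in T_k}\langle g,\Sigma^{1/2}\delta\rangle .
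\]

\begin{Lemma}\label{lem-round}
Let $d>0$. Round each entry of $\delta$ independently to one of the two nearest multiples of $d$, so that the result $z$ has mean $\delta$. Then $\E|z_j|^q\le|\delta_j|^q$ and ${\rm Var}(z_j)\le d^{2-q}|\delta_j|^q$.
\end{Lemma}
\begin{proof}
We have $\E|z_j|=|\delta_j|$, so the first bound is Jensen's inequality. The second follows from ${\rm Var}(z_j)\le d\min\{d,|\delta_j|\}$.
\end{proof}

\begin{Lemma}\label{lem-width}
If $\max_j\Sigma_{jj}\le1$ and $1\le k\le n$, then $\omega(k)^2\le22\,k\log(\ee n/k)$.
\end{Lemma}
\begin{proof}
Let $\Pi_A$ project onto the span of the columns of $\Sigma^{1/2}$ indexed by $A$, and let
\[
Y:=\max_A\big\{\|\Pi_Ag\|_2^2-8|A|\log(\ee n/|A|)\big\},
\]
where $A=\emptyset$ contributes $0$. Since $\E\exp(\|\Pi_Ag\|_2^2/4)\le2^{|A|/2}$ and $\binom nj\le(\ee n/j)^j$, we have $\E\ee^{Y/4}\le\sum_{j\ge0}(\sqrt2/\ee)^j$. Thus $\E Y\le3$.

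Round $\delta\in T_k$ with $d=k^{-1/2}$. Then $\E\|z\|_0\le d^{-q}\E\|z\|_q^q\le k$ and $\E\|z\|_\Sigma^2\le2$. The function $x\log(\ee n/x)$ is concave and increasing on $[0,n]$. Averaging over $z$ and using the Cauchy--Schwarz inequality, we obtain
\[
\langle g,\Sigma^{1/2}\delta\rangle^2\le\E_z\|z\|_\Sigma^2\cdot\E_z\|\Pi_{{\rm supp}(z)}g\|_2^2\le2\big(Y+8k\log(\ee n/k)\big).
\]
Take the maximum over $\delta$ and then the expectation over $g$.
\end{proof}

\section{Sample Size for Arbitrary Covariance}

In this section $\Sigma$ is any positive semidefinite matrix. We begin with two standard consequences of Gaussian comparison.

\begin{Lemma}\label{lem-gordon}
Let $k>0$.
\begin{enumerate}[{\rm(i)}]
\item If $m\ge16\omega(k)^2$, then with probability at least $1-\exp(-m/50)$ we have $\|X\delta\|_2\ge\frac14\sqrt m\|\delta\|_\Sigma$ for all $\delta$ with $\|\delta\|_q^q\le k^{1-q/2}\|\delta\|_\Sigma^q$.
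\item With probability at least $1-2\exp(-m/2)$, every unit vector $u\in\R^m$ satisfies
$|\max_{\delta\in T_k}\langle u,X\delta\rangle-\omega(k)|\le2\sqrt m$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Write $X=G\Sigma^{1/2}$ with $G$ standard Gaussian. Let $T$ be a compact subset of the unit ball, of Gaussian width $\omega$. Gordon's inequalities \cite{Gor85,Gor88} state that
\[
\omega-\sqrt m\le\E\min_{\|u\|_2=1}\max_{x\in T}\langle u,Gx\rangle\le\E\max_{\|u\|_2=1}\max_{x\in T}\langle u,Gx\rangle\le\omega+\sqrt m,
\]
and that $\E\min_{x\in T}\|Gx\|_2\ge m/\sqrt{m+1}-\omega$ if $T$ lies in the unit sphere. These three functions of $G$ are $1$-Lipschitz. Apply Gaussian concentration with deviation $\sqrt m/5$ for (i) and $\sqrt m$ for (ii).
\end{proof}

For nonconvex sets, a Gaussian width generally gives only a sufficient sample size. The next theorem shows that for $\ell_q$ minimization it gives a necessary one too.

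\begin{Theorem}\label{thm-any}
Let $0\le\nu<\nu'<1$ and $k_{\nu'}<\infty$.
\begin{enumerate}[{\rm(i)}]
\item Suppose that $m\ge16(\nu'-\nu)^{-2/q}\omega(k_{\nu'})^2$. Then, with probability at least $1-\exp(-m/50)$, $X$ recovers $\beta^*$ with margin $\nu$, and every solution $\bar\beta$ of $(\CP_{q,\epsilon})$ with $\epsilon\ge\|e\|_2$ satisfies $\|\bar\beta-\beta^*\|_\Sigma\le8\epsilon/\sqrt m$.
\item Suppose that $m\le c\,\omega(k_\nu)^2$, where $c>0$ depends only on $q$. Then, with probability at least $1-3\exp(-m/2)$, some $\delta\in\ker X$ has $\Gamma_\nu(\delta)>0$.
\end{enumerate}
\end{Theorem}
\begin{proof}
(i) Define $k$ by $k^{1-q/2}=k_{\nu'}^{1-q/2}/(\nu'-\nu)$. Since $T_k\subseteq(\nu'-\nu)^{-1/q}T_{k_{\nu'}}$, we have $m\ge16\omega(k)^2$. If $\Gamma_\nu(\delta)\ge0$, then \eqref{knu} for $\nu'$ gives $\|\delta\|_q^q\le k^{1-q/2}\|\delta\|_\Sigma^q$, and Lemma \ref{lem-gordon}(i) gives $\|\delta\|_\Sigma\le4\|X\delta\|_2/\sqrt m$. In particular, $X\delta=0$ forces $\delta=0$. The vector $\delta=\beta^*-\bar\beta$ has $\Gamma_\nu(\delta)\ge0$ and $\|X\delta\|_2\le2\epsilon$, which proves the error bound.

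(ii) Put $\omega:=\omega(k_\nu)$ and $\xi:=2\sqrt m/\omega\le2\sqrt c$. Take $c$ so small that $(5\xi)^{q/2}\le\frac12$ and $4\xi^q<\frac12$. By Lemma \ref{lem-gordon}(ii), for every unit vector $u$ there is $\delta\in T_{k_\nu}$ with
\[
\|u-X\delta/\omega\|_2^2\le1-2(1-\xi)+(1+\xi)^2\le5\xi .
\]
Apply this to the direction of $v\in\R^m$, then to that of the remainder, and so on. This gives $z$ with
\[
Xz=v,\qquad\|z\|_q^q\le k_\nu^{1-q/2}(\|v\|_2/\omega)^q\sum_{i\ge0}(5\xi)^{iq/2}\le2k_\nu^{1-q/2}(\|v\|_2/\omega)^q .
\]
Fix a deterministic $h$ with $\Gamma_\nu(h)>\frac12k_\nu^{1-q/2}\|h\|_\Sigma^q$. With probability at least $1-\exp(-m/2)$, $\|Xh\|_2\le2\sqrt m\|h\|_\Sigma$. Take $v=Xh$. Then $h-z\in\ker X$ and
\[
\Gamma_\nu(h-z)\ge\Gamma_\nu(h)-2\|z\|_q^q>(\tfrac12-4\xi^q)\,k_\nu^{1-q/2}\|h\|_\Sigma^q\ge0 .\qedhere
\]
\end{proof}

The same lemmas improve the dependence on $\phi$ in \cite[Lemma 11(i)]{Li}.

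\begin{Corollary}\label{cor-rec}
Let $\max_j\Sigma_{jj}\le1$, $\phi:=\phi_q(s,t,a,\Sigma^{1/2})>0$ and $k:=(1+a)^{2/(2-q)}\phi^{-2q/(2-q)}s\le n$. If $m\ge352\,k\log(\ee n/k)$, then $\phi_q(s,t,a,X)\ge\frac14\sqrt m\,\phi$ with probability at least $1-\exp(-m/50)$.
\end{Corollary}
\begin{proof}
Every $\delta$ admitted in the definition of $\phi_q$ has $\|\delta\|_q^q\le(1+a)s^{1-q/2}\phi^{-q}\|\delta\|_\Sigma^q$. Also $k\ge1$, because $\phi\le1$. Apply Lemmas \ref{lem-width} and \ref{lem-gordon}(i).
\end{proof}

\section{The Cost of Fitting by Chance}

From now on $m,\Sigma,\beta^*$ depend on $n\to\infty$. We put
\[
L:=\log(n/m),\qquad K:=\frac m{2L},
\]
and assume that
\begin{equation}\tag{H}\label{H}
L\to\infty,\qquad K\to\infty,\qquad s\le m,\qquad\Sigma_{jj}=1\ \text{for all }j,\qquad\log\|\Sigma\|=o(L).
\end{equation}
Then $\log n=o(m)$, so with high probability all columns of $X$ have squared norm $(1+o(1))m$. The scaled penalty, the population residual and the sample residual are
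\[
P(\delta):=K^{q/2-1}\|\delta\|_q^q,\qquad R(\delta):=(\sigma^2+\|\delta\|_\Sigma^2)^{1/2},\qquad r(\delta):=\|X\delta+e\|_2/\sqrt m .
\]
This section shows that lowering a residual from $R$ to $r$ through chance correlations costs $c_q(R^q-r^q)$ units of $P$, whatever $\Sigma$ is. The lower bound rests on two deterministic lemmas. By a \emph{modulus} we mean a nondecreasing function $\mu:[0,\infty)\to[0,\infty]$ with $\mu(x)\to0$ as $x\to0$.

\begin{Lemma}\label{lem-path}
Let $v_0,w_1,\dots,w_N$ be linearly independent, $v_l:=v_{l-1}+w_l$, and $I_l:=-\log\sin^2\angle(v_{l-1},w_l)$. Suppose that $0<\gamma<1$, that $\|w_l\|_2\le b_l$ with $b_1\ge\dots\ge b_N$, and that
\begin{equation}\label{info}
I_1+\dots+I_k\le(k+2)\gamma\quad\text{for }1\le k\le N .
\end{equation}
Put $Q:=\gamma^{1-q/2}\sum_lb_l^q$. Then
\begin{equation}\label{path1}
Q\ge c_q\big(\ee^{-q\gamma}\|v_0\|_2^q-\|v_N\|_2^q\big).
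\end{equation}
If also $Q,\|v_0\|_2,\|v_N\|_2\le C$, then, for a modulus $\mu$ depending only on $q$ and $C$,
\begin{equation}\label{path2}
\Big|\sum_l\|w_l\|_2^2-(1-q)\big(\|v_0\|_2^2-\|v_N\|_2^2\big)\Big|\le\mu\Big(\gamma+\big[Q-c_q(\|v_0\|_2^q-\|v_N\|_2^q)\big]_+\Big).
\end{equation}
\end{Lemma}
\begin{proof}
For $f>0$ and $g\in\R$, define
\[
S(f,g):=f^q|g|^{2-q}-\tfrac{qc_q}2(2fg-f^2),\qquad D(f,g):=f^2-(1-q)(2fg-f^2).
\]
We claim that for each $\vartheta>0$ there is $C_\vartheta$ such that
\begin{equation}\label{SD}
S\ge0\quad\text{and}\quad|D|\le\vartheta f^2+C_\vartheta S .
\end{equation}
By homogeneity, take $f=1$. For $q<1$, the function $S(1,\cdot)$ is strictly convex and grows faster than linearly. By \eqref{cq}, it vanishes together with its derivative at $g=\frac{2-q}{2-2q}$. The affine function $D(1,\cdot)$ vanishes at the same point, and \eqref{SD} follows. For $q=1$ we have $S(1,g)\ge\frac12$ and $D(1,g)=1$.

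Define $\rho>0$ on $[0,N]$ by letting $\rho^2$ interpolate the values $\|v_l\|_2^2$ linearly. On $(l-1,l)$ put
\[
f:=\|w_l\|_2,\qquad g:=-\langle v_{l-1},w_l\rangle/\|w_l\|_2,\qquad\theta:=g/\rho .
\]
Then $(\rho^2)'=f^2-2fg\ge-g^2$. Consequently,
\begin{equation}\label{ode}
(\log\rho^2)'\ge-\theta^2,\qquad-(c_q\rho^q)'=f^q|\theta|^{2-q}-\rho^{q-2}S(f,g),
\end{equation}
and
\[
\int_{l-1}^l\theta^2\le\int_0^1\frac{g^2\,dx}{\|v_{l-1}\|_2^2-xg^2}=I_l .
\]
Let $T$ be the first point with $\int_0^T\theta^2=2\gamma$, or $T:=N$ if there is none. By \eqref{ode},
\begin{equation}\label{early}
\rho(x)\le\ee^\gamma\rho(T)\quad\text{for }x\le T .
\end{equation}
Let $i_l$ be the integral of $\theta^2$ over $[l-1,l]\cap[T,N]$. By \eqref{info}, $i_1+\dots+i_k\le k\gamma$ for all $k$. As $b_l$ is nonincreasing, summation by parts gives $\sum b_l^qi_l\le\gamma\sum b_l^q$. Two applications of H\"older's inequality yield
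\[
\int_T^Nf^q|\theta|^{2-q}\le\sum_lb_l^qi_l^{1-q/2}\le\Big(\sum_lb_l^q\Big)^{q/2}\Big(\sum_lb_l^qi_l\Big)^{1-q/2}\le Q .
\]
Integrating the identity in \eqref{ode}, we get
\begin{equation}\label{late}
c_q\big(\rho(x)^q-\rho(N)^q\big)+\int_x^N\rho^{q-2}S\le Q\quad\text{for }x\ge T .
\end{equation}
Taking $x=T$ and using \eqref{early} proves \eqref{path1}.

For \eqref{path2}, consider any sequence of instances along which the argument of $\mu$ tends to zero. We must show that the left side tends to zero. By \eqref{early} and \eqref{late}, $\rho$ is uniformly bounded, $\rho(T)-\rho(0)\to0$, and $\int_T^NS\to0$. Since $f^2/2\le(\rho^2)'+2\theta^2\rho^2$, we also have $\int_0^Tf^2\to0$. Finally,
\[
\int_T^ND=\int_T^Nf^2-(1-q)\big(\rho(T)^2-\rho(N)^2\big).
\]
By \eqref{SD} with $\vartheta=\frac12$, the integral $\int_T^Nf^2$ is bounded. By \eqref{SD} with arbitrary $\vartheta$, $\int_T^ND\to0$. Since $\int_0^Nf^2=\sum_l\|w_l\|_2^2$, the claim follows.
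\end{proof}

The next lemma deals with correlation. Put $\Lambda:=\|\Sigma\|+L$. Under \eqref{H},
\[
\Lambda\to\infty\quad\text{and}\quad K\log\Lambda=o(m).
\]

\begin{Lemma}\label{lem-dec}
Assume \eqref{H}, and fix $0<\gamma<1$ and $C_1>0$. For large $n$ there is a deterministic set $\mathcal F\subset\R^n$, with $\log|\mathcal F|\le\gamma m/2+o(m)$, that has the following property. If $z\in(\gamma K^{-1/2}\Z)^n$ and $P(z),\|z\|_\Sigma\le C_1$, then ${\rm supp}(z)$ can be partitioned into possibly empty sets $A_0,\dots,A_N$, with $N=O(1)$, such that:
\begin{enumerate}[{\rm(a)}]
\item $z_{A_l}\in\mathcal F$ for all $l$, and $A_l\cap J=\emptyset$ for $l\ge1$;
\item $|\langle z_{A_l},z_{A_{l'}}\rangle_\Sigma|\le2/\Lambda$ for $l\ne l'$;
\item there are $b_1\ge\dots\ge b_N$ with $\|z_{A_l}\|_\Sigma\le b_l$ and
\[
\gamma^{1-q/2}\sum_{l=1}^Nb_l^q\le P(z)-P(z_{A_0})+\gamma^{1-q/2}\|z\|_\Sigma^q+o(1).
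\]
\end{enumerate}
The $O(1)$ and $o(1)$ terms are uniform in $z$.
\end{Lemma}
\begin{proof}
Put $x:=\sqrt Kz$ and $C_2:=C_1\gamma^{-q}$. The numbers $x_j/\gamma$ are integers with $\sum_j|x_j/\gamma|^q\le C_2K$, so the support has at most $C_2K$ elements. Put $\eta:=\Lambda^{-16}$, and join $i\ne j$ by an edge when $|\Sigma_{ij}|>\eta$. Since $\sum_j\Sigma_{ij}^2\le\Lambda$, this graph has degrees at most $\Lambda^{33}$. We use three counting facts, in which $\alpha>0$ is bounded.
\begin{enumerate}[(C1)]
\item A set of size $M$ has at most $(\ee M/d)^d$ subsets of size at most $d$, for $0<d\le M$. Hence $\{1,\dots,n\}$ has at most $\exp(\alpha m/2+o(m))$ subsets of size at most $\alpha K$. Also, a set of size $\Lambda^{O(1)}K$ has $\exp(o(m))$ subsets of size $O(K)$.
\item There are $\exp(O(K))$ ordered lists of nonzero integers $n_i$ with $\sum|n_i|^q\le C_2K$. Indeed, those of length $p$ number at most $\ee^{C_2K}(\sum_{i\in\Z}\ee^{-|i|^q})^p$, and $p\le C_2K$.
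\item There are at most $\exp(\alpha m/2+o(m))$ vertex sets of size at most $C_2K$ that induce at most $\alpha K$ components. Such a set is determined by one root in each component and a depth-first walk of at most $2C_2K$ steps, each with at most $\Lambda^{33}+1$ options.
\end{enumerate}

\emph{Step 1: strong correlations.} We build a subset $A$ of the support, and write $U$ for the rest of the support. Start with the indices that lie in $J$ or have $|x_j|>\Lambda$. Call the components of the graph induced on the remaining indices \emph{clusters}. Move every cluster with more than $\Lambda$ elements into $A$. There are $o(K)$ large entries and $o(K)$ large clusters, and $|J|\le2\Lambda K$. By (C1) and (C3), there are $\exp(o(m))$ possibilities for $A$ at this point.

Let $W$ be obtained from $\Sigma$ by deleting all entries of modulus greater than $\eta$. The absolute row sums of $\Sigma-W$ are at most $\Lambda/\eta$, so $\|W\|\le2\Lambda^{17}$. Its restriction to $U$ is much smaller. Let $\Sigma^\circ$ and $W^\circ$ be the block-diagonal parts of $\Sigma_{UU}$ and $W_{UU}$ along the clusters. Then
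\begin{equation}\label{block}
\Sigma_{UU}-\Sigma^\circ=W_{UU}-W^\circ,\qquad\|W^\circ\|\le\Lambda\eta .
\end{equation}
Both $\Sigma_{UU}$ and $\Sigma^\circ$ are positive semidefinite with norm at most $\Lambda$, so $\|W_{UU}\|\le2\Lambda$. These relations persist when $U$ shrinks.

\emph{Step 2: weak correlations.} Apply the following two rules for as long as either one applies. In each round, the rule defines a \emph{container} $B\subseteq\{1,\dots,n\}$ and moves $B\cap U$ into $A$.

\emph{Rule 1} applies if $\sum_{j\in U}|(\Sigma x_A)_j|>K\Lambda^{-2}$. Its container is $B:=\{j:|(\Sigma x_A)_j|\ge\Lambda^{-4}\}$. For large $n$,
\[
\|\Sigma x_A\|_2^2\le\Lambda\big(\|x\|_\Sigma+\sqrt\Lambda\|x_U\|_2\big)^2\le\Lambda^5K ,
\]
so $|B|\le\Lambda^{13}K$. The indices of $U\setminus B$ contribute at most $K\Lambda^{-2}/2$ to the sum. By the Cauchy--Schwarz inequality, $|B\cap U|\ge K\Lambda^{-9}/4$.

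\emph{Rule 2} applies if $\sum_{j\in U}|(Wv)_j|>K\Lambda^{-3}$ for some $v\in\{-1,1\}^U$, extended by zero outside $U$. Since $\|W_{UU}v\|_2^2\le\Lambda^3K$, the same argument shows that at least $K\Lambda^{-9}/4$ indices $j\in U$ have $|(Wv)_j|\ge\Lambda^{-4}$. Let $F\subseteq U$ contain each index independently with probability $\Lambda^{-11}$, and put $B:=\{j:|(Wv_F)_j|\ge\eta\}$.

For each of those indices $j$, the variable $Y:=(Wv_F)_j$ is a sum of independent terms, each ranging over an interval of length at most $\eta$, and $|\E Y|\ge\Lambda\eta$. Its fourth central moment is at most $3({\rm Var}\,Y)^2+\eta^2{\rm Var}\,Y\le4(\E Y^2)^2$. Hence $\E Y^4\le34(\E Y^2)^2$, and the Paley--Zygmund inequality gives
\[
\Prob(j\in B)\ge\Prob(Y^2\ge\E Y^2/4)\ge1/61 .
\]
Therefore $\E(|B\cap U|-\Lambda|F|)\ge K\Lambda^{-9}/244-C_2K\Lambda^{-10}$. For large $n$ we can thus fix $F$ with
\begin{equation}\label{finger}
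|B\cap U|\ge K\Lambda^{-10}+\Lambda|F| ,
\end{equation}
and we use its container. Here $0<|F|\le K$ and $|B|\le\|W\|^2|F|/\eta^2\le\Lambda^{67}K$.

\emph{Step 3: counting the outcomes.} Every round moves at least $K\Lambda^{-10}$ indices, so there are at most $C_2\Lambda^{10}$ rounds. The final vector $z_A$ can be reconstructed, round by round, from the following data:
\begin{itemize}
\item the set $A$ at the end of Step 1;
\item the values $x_j$ in the order in which the indices enter $A$, with ties broken by index;
\item the union of the sets $F$, and the set of triples (round, element of $F$, sign);
\item the set of pairs (round, rank within the container of a moved index).
\end{itemize}
Indeed, a container is determined by the current $x_A$ under Rule 1 and by $v_F$ under Rule 2. By \eqref{finger}, the sets $F$ have total size at most $C_2K/\Lambda=o(K)$. Given their union, the triples and the pairs form subsets of size $O(K)$ of known sets of size $\Lambda^{O(1)}K$. By (C1) and (C2), there are $\exp(o(m))$ possibilities for $z_A$.

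\emph{Step 4: batches.} Now neither rule applies, and $|x_j|\le\Lambda$ on $U$. A convex function on a cube is largest at a vertex, so for all $U',U''\subseteq U$,
\begin{equation}\label{orth}
|\langle z_A,z_{U'}\rangle_\Sigma|\le1/\Lambda,\qquad|z_{U'}^\top Wz_{U''}|\le1/\Lambda .
\end{equation}
Together with \eqref{block} and $\|z_U\|_2^2\le C_2\Lambda^2$, this gives
\begin{equation}\label{pyth}
\Big|\|z_{U'}\|_\Sigma^2-\sum_V\|z_{V\cap U'}\|_\Sigma^2\Big|\le2/\Lambda ,
\end{equation}
where $V$ ranges over the clusters. Put $\xi_V:=\|z_{V\cap U}\|_\Sigma$. Because $\Sigma$ has unit diagonal,
\begin{equation}\label{merge}
\xi_V\le\|z_{V\cap U}\|_1\le\|z_{V\cap U}\|_q .
\end{equation}
Sort the clusters by decreasing $\xi_V$. Cut the list into batches $0,1,\dots,N$ of $p:=\lceil\gamma K\rceil$ clusters each, the last possibly shorter. Then $N\le C_2/\gamma$. Let $A_l$ be the part of $U$ covered by batch $l$, and add $A$ to $A_0$.

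Let $\mathcal F$ consist of all vectors $z_{A_l}$ that arise. The clusters of one batch are counted by (C3), a subset of them costs a factor $2^{C_2K}$, and the values are counted by (C2). With Step 3, this gives the bound on $|\mathcal F|$. Part (a) is then clear, and (b) follows from \eqref{orth}.

For $l\ge1$, let $b_l'$ be $\sqrt p$ times the least $\xi_V$ in batch $l-1$, and put $b_l:=b_l'+\sqrt{2/\Lambda}$. By \eqref{pyth}, $\|z_{A_l}\|_\Sigma\le b_l$. By \eqref{merge}, $(b'_l)^q\le p^{q/2-1}\|z_{A_{l-1}}\|_q^q$, so
\[
\gamma^{1-q/2}\sum_{l\ge2}(b_l')^q\le P(z)-P(z_{A_0}).
\]
Finally, $(b_1')^2\le\sum_V\xi_V^2\le\|z\|_\Sigma^2+4/\Lambda$ by \eqref{orth} and \eqref{pyth}. This proves (c).
\end{proof}

We can now prove the lower bound. In it, $h$ is the part of $\delta$ that acts through population correlations.

\begin{Proposition}\label{prop-low}
Assume \eqref{H}, fix $C\ge1$, and let $0\le\sigma\le C$. There are $\varepsilon_n\to0$ and a modulus $\mu$ such that the following holds with high probability. For every $\delta$ with $P(\delta),\|\delta\|_\Sigma,r(\delta)\le C$, there is $h$ with $h_J=\delta_J$ and $\|h\|_\Sigma\le C+1$ for which
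\[
\Delta:=P(\delta)-P(h)-c_q\big(R(h)^q-r(\delta)^q\big)
\]
satisfies
\begin{gather}
\min\{\Delta,\ P(\delta)-P(h)\}\ge-\varepsilon_n,\label{low1}\\
\Big|\|\delta\|_\Sigma^2-\|h\|_\Sigma^2-(1-q)\big(R(h)^2-r(\delta)^2\big)\Big|\le\mu(|\Delta|+\varepsilon_n).\label{low2}
\end{gather}
\end{Proposition}
\begin{proof}
Fix a small $\gamma$, and take $\mathcal F$ from Lemma \ref{lem-dec} with $C_1:=6C/\sqrt\gamma$. Write $(X\delta+e)/\sqrt m=G(\Sigma^{1/2}\delta,\sigma)$, where $G\in\R^{m\times(n+1)}$ has independent $\mathcal N(0,1/m)$ entries. Put $\sigma':=\max\{\sigma,\Lambda^{-1/3}\}$. Let $\mathcal U$ consist of the vectors $(\Sigma^{1/2}x,0)$ and $(\Sigma^{1/2}x,\sigma')$ with $x\in\mathcal F$.

\emph{The good event.} Since $\log|\mathcal U|\le\gamma m/2+o(m)$, Gaussian concentration shows that with high probability
\begin{equation}\label{norms}
\big|\|Gu\|_2-\|u\|_2\big|\le2\sqrt\gamma\|u\|_2\quad\text{for all }u\in\mathcal U .
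\end{equation}
Next, let $k=O(1)$, and let $u_0,\dots,u_k\in\mathcal U$ be nonzero with pairwise cosines at most $2\Lambda^{-1/3}$ in modulus. Form the numbers $I_l$ of Lemma \ref{lem-path} from $v_0=Gu_0$ and $w_l=Gu_l$. These vectors are almost surely linearly independent.

If the $u_l$ were orthogonal, the variables $\exp(-I_l)$ would be independent with law ${\rm Beta}(\frac{m-1}2,\frac12)$. This law stochastically dominates ${\rm Beta}(\frac{m-1}2,1)$, so $\Prob(I_l>x)\le\ee^{-(m-1)x/2}$. It would follow that
\[
\Prob\big(I_1+\dots+I_k>(k+2)\gamma\big)\le\exp\big(-(k+2)\gamma m/2+o(m)\big).
\]
This bound also holds for the actual $u_l$. Their normalized Gram matrix has eigenvalues in $[1-\xi,1+\xi]$ with $\xi=o(1)$. So the joint density of the vectors $Gu_l/\|u_l\|_2$ is at most $(\frac{1+\xi}{1-\xi})^{m(k+1)/2}=\exp(o(m))$ times that of independent $\mathcal N(0,\frac{1+\xi}m\mathbb I_m)$ vectors.

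There are at most $\exp((k+1)\gamma m/2+o(m))$ tuples. Hence, with high probability, \eqref{info} holds for all such tuples with $k$ up to the bound on $N$ in Lemma \ref{lem-dec}. We also assume that the columns of $X/\sqrt m$ and the last column of $G$ have squared norm at most $2$.

\emph{Rounding.} Given $\delta$, apply Lemma \ref{lem-round} with $d=\gamma K^{-1/2}$. The variances sum to at most $C\gamma$. By comparison with the mean, some outcome $z$ satisfies
\[
P(z_{J^c})+\sqrt\gamma P(z_J)+\frac{\|z-\delta\|_\Sigma^2+\|z_J-\delta_J\|_\Sigma^2+\|X(z-\delta)\|_2^2/m}{\sqrt\gamma}\le P(\delta_{J^c})+5C\sqrt\gamma .
\]
Each of the three squared errors is thus at most $6C\sqrt\gamma$, and $P(z),\|z\|_\Sigma\le C_1$. Decompose $z$ by Lemma \ref{lem-dec}, and put $h:=\delta_J+z_{A_0\setminus J}$.

\emph{Conclusion.} Let $u_0:=(\Sigma^{1/2}z_{A_0},\sigma')$ and $u_l:=(\Sigma^{1/2}z_{A_l},0)$ for $l\ge1$. Discard those $u_l$ with $\|u_l\|_2<\Lambda^{-1/3}$, and renumber the rest. By \eqref{norms}, the discarded vectors and their images under $G$ have total length $o(1)$. The remaining ones include $u_0$, and their pairwise cosines are at most $2\Lambda^{-1/3}$ in modulus.

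So Lemma \ref{lem-path} applies to $v_0=Gu_0$ and $w_l=Gu_l$, with bounds $(1+2\sqrt\gamma)b_l$. By \eqref{norms} and Lemma \ref{lem-dec}(b),(c), for large $n$,
\begin{align*}
\|v_0\|_2&=R(h)+O(\gamma^{1/4}),&\sum_l\|w_l\|_2^2&=\|\delta\|_\Sigma^2-\|h\|_\Sigma^2+O(\gamma^{1/4}),\\
\|v_N\|_2&=r(\delta)+O(\gamma^{1/4}),&0\le Q&\le P(\delta)-P(h)+O(\gamma^{1/4}).
\end{align*}
The implied constants depend only on $C$. Substitute these relations into \eqref{path1} and \eqref{path2}. They hold with high probability for every fixed $\gamma$, hence also when $\gamma\to0$ slowly enough. After enlarging $\mu$, we obtain the assertions.
\end{proof}

The matching upper bound is constructive.

\begin{Proposition}\label{prop-up}
Assume \eqref{H}. Let $h$ and $r$ be deterministic, with $R:=R(h)>0$ and $0\le r\le R$. With high probability there is $z$ such that
\[
r(h-z)\le r\quad\text{and}\quad P(z)\le c_q(R^q-r^q)+o(R^q).
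\]
\end{Proposition}
\begin{proof}
By scaling, let $R=1$. Put $v:=(Xh+e)/\sqrt m$, so that $\|v\|_2\to1$ in probability. Fix $0<\tau<1$, and then fix $0<\vartheta<\frac14$ so small that
\[
\chi:=2\tau(1-2\vartheta)-\tau^2(1+\vartheta)>0 .
\]
Since $\Sigma$ has unit diagonal, the restricted invertibility theorem \cite{SS} gives an index set $T'$ with $|T'|\ge\lfloor\vartheta^2n/\|\Sigma\|\rfloor$ and $\Sigma_{T'T'}\succeq(1-\vartheta)^2\mathbb I$. Let $T$ consist of the $\lfloor\vartheta|T'|/\|\Sigma\|\rfloor$ indices of $T'$ with the smallest $|(\Sigma h)_j|$. As $\|\Sigma h\|_2^2\le\|\Sigma\|$, we have $\|(\Sigma h)_T\|_2^2\le\vartheta$.

Conditionally on $v$, the rows of the submatrix $X_T$ therefore have covariance at least $(1-3\vartheta)\mathbb I$. So we may write $X_T=\sqrt{1-3\vartheta}\,G+Y$, where $G$ is standard Gaussian and independent of $(Y,v)$. By \eqref{H}, we can reserve $2m$ indices of $T$ and form from the rest $m$ disjoint groups of size $\exp((1-o(1))L)$.

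Start from the residual $v$ and visit the groups in order, stopping once the residual has norm at most $r$. Let $u$ be the current residual. Call the group good if one of its columns satisfies
\[
|\langle X_{\cdot j},u\rangle|\ge(1-2\vartheta)\sqrt{2L}\,\|u\|_2 .
\]
In that case give this column the coefficient $z_j=\pm\tau\|u\|_2/\sqrt K$, with the sign of the inner product, and pass to $u':=u-z_jX_{\cdot j}/\sqrt m$. Otherwise do nothing.

Given $(Y,v)$ and the earlier groups, the inner products are independent Gaussians of variance $(1-3\vartheta)\|u\|_2^2$. Their means can only increase the tails of their moduli, and $\sqrt{1-3\vartheta}>1-2\vartheta$. So each group is good with conditional probability $1-o(1)$. With high probability, fewer than $m/2$ visited groups are not good, and all columns have squared norm at most $(1+\vartheta)m$.

On this event, a good step gives $\|u'\|_2^2\le(1-\chi/K)\|u\|_2^2$. It increases $P(z)$ by
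\[
\frac{\tau^q\|u\|_2^q}K\le\frac{2\tau^q}{q\chi}\big(\|u\|_2^q-\|u'\|_2^q\big).
\]
The last good step costs $O(1/K)$, and the others telescope. The total is at most $\frac{2\tau^q}{q\chi}(1-r^q)+o(1)$.

If the procedure never stops, the final residual has squared norm at most $2\ee^{-\chi L}$. With high probability, the reserved $m\times2m$ matrix has least singular value at least a constant times $\sqrt m$. It then fits this residual exactly, with coefficients $z'$ such that $\|z'\|_2=O(\ee^{-\chi L/2})$. Their cost is $P(z')\le(4L)^{1-q/2}\|z'\|_2^q\to0$.

Finally, $\inf_{0<\tau<1}\frac{2\tau^q}{q(2\tau-\tau^2)}=c_q$. Choosing $\tau$ nearly optimal and then $\vartheta$ small proves the proposition.
\end{proof}

\section{Exact Threshold and Risk for Correlated Design}

The first main theorem gives the threshold of $\ell_q$ minimization.

\begin{Theorem}\label{thm-CP}
Assume \eqref{H}, and fix $0<\kappa<1$.
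\begin{enumerate}[{\rm(i)}]
\item Suppose that $m\ge(1+\kappa)\alpha_qk_0\log(n/m)$, and that $k_\nu=O(K)$ for some fixed $\nu>0$. Then there is $c>0$ such that, with high probability, all $\delta\in\R^n$ satisfy
\begin{equation}\label{robust}
c\|\delta\|_\Sigma^q\le\big(\|X\delta\|_2/\sqrt m\big)^q+K^{q/2-1}\big[-\Gamma_0(\delta)\big]_+ .
\end{equation}
On this event $\beta^*$ is the unique solution of the noiseless problem $(\CP_{q,0})$, and every solution $\bar\beta$ of $(\CP_{q,\epsilon})$ with $\epsilon\ge\|e\|_2$ satisfies $\|\bar\beta-\beta^*\|_\Sigma\le2c^{-1/q}\epsilon/\sqrt m$.
\item Suppose that $m\le(1-\kappa)\alpha_qk_0\log(n/m)$. Then, with high probability, $\beta^*$ is not a solution of the noiseless problem $(\CP_{q,0})$.
\end{enumerate}
\end{Theorem}
\begin{proof}
(i) By \eqref{cq}, the assumption on $m$ gives
\begin{equation}\label{gap}
(k_0/K)^{1-q/2}\le(1-\kappa')c_q,\qquad\kappa':=1-(1+\kappa)^{-1/2}.
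\end{equation}
Suppose that $\delta$ violates \eqref{robust} for some $c\le1$. Put $\rho:=\|\delta\|_\Sigma>0$ and $\delta':=\delta/\rho$. We use Proposition \ref{prop-low} with $\sigma=0$. We have $r(\delta')^q<c$ and $K^{q/2-1}\Gamma_0(\delta)>-c\rho^q$. By \eqref{knu},
\[
\nu P(\delta')\le(k_\nu/K)^{1-q/2}+1=O(1).
\]
So the proposition applies to $\delta'$, with a constant $C$ that does not depend on $c$. Let $h$ be the vector it provides. Since $h_J=\delta_J'$,
\[
P(\delta')-P(h)=\rho^{-q}K^{q/2-1}\big(\Gamma_0(\rho h)-\Gamma_0(\delta)\big)\le(1-\kappa')c_q\|h\|_\Sigma^q+c .
\]
With \eqref{low1}, this gives
\[
-\varepsilon_n\le\Delta\le(1+c_q)c-\kappa'c_q\|h\|_\Sigma^q .
\]
Hence $\|h\|_\Sigma^q$ and $|\Delta|$ are both $O(c+\varepsilon_n)$. But \eqref{low2} gives $1\le(2-q)\|h\|_\Sigma^2+\mu(|\Delta|+\varepsilon_n)$. This is impossible for small $c$ and large $n$, which proves \eqref{robust}.

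Applying \eqref{robust} to $\delta=\beta^*-\bar\beta$ gives the error bound. When $\epsilon=0$ it gives $\|\delta\|_\Sigma=0$, and then $\nu\|\delta\|_q^q\le\Gamma_\nu(\delta)\le0$.

(ii) Now $k_0^{1-q/2}>(1+\kappa/2)c_qK^{1-q/2}$. So there is a deterministic $h$ with
\[
\Gamma_0(h)>(1+\kappa/2)c_qK^{1-q/2}\|h\|_\Sigma^q .
\]
If $\|h\|_\Sigma=0$, put $z:=0$. Otherwise take $z$ from Proposition \ref{prop-up} with $\sigma=r=0$. With high probability, $X(h-z)=0$ and $\Gamma_0(h-z)\ge\Gamma_0(h)-\|z\|_q^q>0$.
\end{proof}

The margin condition $k_\nu=O(K)$ concerns only the order of $m$, and its constant does not enter the threshold. Proposition \ref{prop-rec} supplies it under the $q$-REC, which gives the following corollary.

\begin{Corollary}\label{cor-CP}
Assume \eqref{H}, fix $a>1$ and $0<\kappa<1$, and let $\phi:=\phi_q(s,t,a,\Sigma^{1/2})>0$, which may tend to zero. The conclusions of Theorem \ref{thm-CP}(i) hold if
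\begin{equation}\label{new}
m\ge(1+\kappa)\,\alpha_q\,\phi^{-2q/(2-q)}\,s\log(n/m).
\end{equation}
\end{Corollary}

Example \ref{ex-sharp} shows that neither the exponent nor the constant in \eqref{new} can be improved.

We turn to $\ell_q$ regularization. Fix $\sigma\ge0$ and $r_0>0$, and parametrize the penalty level by
\begin{equation}\label{lambda}
\lambda:=\frac1{qc_q}\Big(\frac{2r_0^2\log(n/m)}m\Big)^{1-q/2}.
\end{equation}
Define a loss $H$ and a deterministic objective $\Phi$ by
\[
H(R):=\begin{cases}R^2/2,&R\le r_0,\\ r_0^2/2+r_0^{2-q}(R^q-r_0^q)/q,&R\ge r_0,\end{cases}
\qquad\Phi(\beta):=H\big(R(\beta^*-\beta)\big)+\lambda\|\beta\|_q^q .
\]
The second main theorem reduces $(\RP_{q,\lambda})$ to the minimization of $\Phi$. Its first alternative does not involve the threshold or any restricted eigenvalue.

\begin{Theorem}\label{thm-RP}
Assume \eqref{H} and \eqref{lambda}. Suppose that either $\lambda\|\beta^*\|_q^q=O(1)$ or the hypotheses of Theorem \ref{thm-CP}(i) hold. Then, with high probability, the optimal value of $(\RP_{q,\lambda})$ is $\min\Phi+o(1)$. Moreover, for every solution $\hat\beta$ there is $\tilde\beta$ with $\tilde\beta_J=\hat\beta_J$ and $\Phi(\tilde\beta)\le\min\Phi+o(1)$ such that $R:=R(\beta^*-\tilde\beta)$ is bounded and
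\begin{align}
\|y-X\hat\beta\|_2/\sqrt m&=\min\{R,r_0\}+o(1),\label{train}\\
\|\hat\beta-\beta^*\|_\Sigma^2&=\|\tilde\beta-\beta^*\|_\Sigma^2+(1-q)\big[R^2-r_0^2\big]_++o(1).\label{risk}
\end{align}
\end{Theorem}
\begin{proof}
Let $F$ be the objective of $(\RP_{q,\lambda})$. Put $\ell:=r_0^{2-q}/(qc_q)$, so that $\lambda\|\cdot\|_q^q=\ell P$. Differentiation in $r$ shows that
\[
E(r,R):=r^2/2+\ell c_q[R^q-r^q]_+-H(R)\ge0\qquad(r,R\ge0),
\]
with equality only at $r=\min\{R,r_0\}$.

\emph{Upper bound.} Let $\beta^*-h^\circ$ minimize $\Phi$, and put $R^\circ:=R(h^\circ)$. Then $H(R^\circ)\le H(\sigma)+\lambda\Gamma_0(h^\circ)$. The last term is at most $O(1)$ in the first alternative, and at most $(1-\kappa')\ell c_q(R^\circ)^q$ in the second, by \eqref{gap}. Since $H(R)=\ell c_qR^q+O(1)$, the number $R^\circ$ is bounded. Apply Proposition \ref{prop-up} with $r=\min\{R^\circ,r_0\}$, or take $z=0$ if $R^\circ=0$. This gives
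\begin{equation}\label{upper}
\min F\le F(\beta^*-h^\circ+z)\le\min\Phi+o(1).
\end{equation}

\emph{A priori bounds.} Put $\delta:=\beta^*-\hat\beta$. From $F(\hat\beta)\le F(\beta^*)$ we get, with high probability,
\begin{equation}\label{basic}
r(\delta)^2/2\le O(1)+\lambda\Gamma_0(\delta),\qquad\|X\delta\|_2/\sqrt m\le r(\delta)+O(1).
\end{equation}
We claim that $P(\delta)$, $\|\delta\|_\Sigma$ and $r(\delta)$ are bounded.

In the first alternative, \eqref{basic} bounds $r(\delta)$ and $P(\hat\beta)$, hence also $P(\delta)$. By Lemma \ref{lem-width}, Lemma \ref{lem-gordon}(i) applies with $k=K/200$ for large $n$. So either $\|\delta\|_\Sigma^q<200^{1-q/2}P(\delta)$ or $\|\delta\|_\Sigma\le4\|X\delta\|_2/\sqrt m$, and the claim follows.

In the second alternative, \eqref{basic} and \eqref{knu} give $r(\delta)^2+P(\delta)=O(1+\|\delta\|_\Sigma^q)$. Also $\lambda[-\Gamma_0(\delta)]_+=O(1)$ by \eqref{basic}. Then \eqref{robust} gives $\|\delta\|_\Sigma^q=O(1+\|\delta\|_\Sigma^{q^2/2})$, which again proves the claim.

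\emph{Lower bound.} Take $h$ from Proposition \ref{prop-low}, and put $\tilde\beta:=\beta^*-h$ and $r:=r(\delta)$. Since $h_J=\delta_J$, we have $P(\hat\beta)-P(\tilde\beta)=P(\delta)-P(h)$. Therefore
\[
F(\hat\beta)-\min\Phi=\big(\Phi(\tilde\beta)-\min\Phi\big)+E(r,R)+\ell\big(P(\delta)-P(h)-c_q[R^q-r^q]_+\big).
\]
The first two terms are nonnegative, and the third is at least $-\ell\varepsilon_n$ by \eqref{low1}. By \eqref{upper}, all three are $o(1)$. As $E$ is continuous and $r,R$ are bounded, \eqref{train} follows. Then $\Delta=o(1)$, and \eqref{low2} gives \eqref{risk}.
\end{proof}

For large coefficients the population problem can be solved, and the risk has a closed form.

\begin{Corollary}\label{cor-RP}
Let $q<1$. In the setting of Corollary \ref{cor-CP}, suppose that \eqref{new} and \eqref{lambda} hold, that $\phi$ is bounded away from zero, and that $\sqrt K\min_{j\in J}|\beta_j^*|\to\infty$. Then the solutions of $(\RP_{q,\lambda})$ satisfy
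\[
\|\hat\beta-\beta^*\|_\Sigma^2\longrightarrow(1-q)\big[\sigma^2-r_0^2\big]_+\quad\text{in probability}.
\]
\end{Corollary}
\begin{proof}
Put $h:=\beta^*-\tilde\beta$. Comparing $\tilde\beta$ with $\beta^*$ gives $H(R(h))-H(\sigma)\le\lambda\Gamma_0(h)+o(1)$. If $\Gamma_0(h)>0$, the $q$-REC gives $\|h_J\|_2\le\|h\|_\Sigma/\phi=O(1)$. Since $|x|^q-|x-x'|^q\le|x|^{q-1}|x'|$ for $x\ne0$, and $s=O(K)$, we then have
\[
\lambda\Gamma_0(h)\le\ell\Big(\sqrt K\min_{j\in J}|\beta_j^*|\Big)^{q-1}\sqrt{s/K}\,\|h_J\|_2\to0 .
\]
As $H$ is strictly increasing, $\|h\|_\Sigma\to0$. Now use \eqref{risk}.
\end{proof}

\begin{Remark}
(i) In Corollary \ref{cor-RP}, the estimator is consistent exactly when $r_0\ge\sigma$, although $s\log(n/m)/m$ need not tend to zero. The critical value of $\lambda$ does not depend on $\Sigma$.

(ii) The term $(1-q)[R^2-r_0^2]_+$ in \eqref{risk} is the variance contributed by variables selected by chance. It vanishes for the Lasso. For $q<1$, each unit of training error removed by chance adds $1-q$ units of prediction risk.

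(iii) The theorems describe global solutions for a given $\beta^*$. They do not assert that these solutions can be computed efficiently.
\end{Remark}

\section{Examples}

We close by evaluating the threshold on four designs. In each one $\beta^*$ equals $1$ on $J$, and any variable not mentioned is standard normal and independent of all others.

\begin{Example}[The worst case for a given modulus]\label{ex-sharp}
Let $s\ge2$ and $0<\phi\le1$, and give the variables in $J$ the common correlation $-(1-\phi^2)/(s-1)$. Then $\|\Sigma\|\le2$, and $\beta^*$ is an eigenvector for the least eigenvalue $\phi^2$. So $\phi_q(s,t,a,\Sigma^{1/2})=\phi$ for all $t$ and $a$. The choice $h=\beta^*$ attains the bound of Proposition \ref{prop-rec} with $\nu=0$. Under \eqref{H}, the threshold is therefore exactly $\alpha_q\phi^{-2q/(2-q)}s\log(n/m)$. Table \ref{tab} lists some values.
\end{Example}

\begin{table}[htbp]
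\centering
\caption{Constant and exponent of the worst-case threshold.}\label{tab}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$q$&$1$&$9/10$&$2/3$&$1/2$&$1/4$\\ \hline
$\alpha_q$&$2$&$1.018$&$1/2$&$0.353$&$0.190$\\ \hline
exponent of $1/\phi$&$2$&$18/11$&$1$&$2/3$&$2/7$\\ \hline
\end{tabular}
\end{table}

\begin{Example}[Variables outside the support matter]
Split $J$ into pairs of independent variables $x_1,x_2$. As in a familiar example for the Lasso \cite{ZY}, add for each pair an irrelevant variable $\rho(x_1+x_2)/\sqrt2+\sqrt{1-\rho^2}\,\xi$, with $\xi$ an independent standard normal variable and $0\le\rho<1$. The least eigenvalue of $\Sigma$ is $1-\rho$. Proposition \ref{prop-rec}, together with the choice $h=(1,1,-\sqrt2\rho)$ on each triple, gives $k_0\asymp k_\nu\asymp s(1-\rho)^{-q/(2-q)}$. So the threshold diverges as $\rho\to1$, although $\Sigma_{JJ}$ is the identity.
\end{Example}

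\begin{Example}[A singular covariance]
Take $s/2$ independent blocks. Each has nine irrelevant independent standard normal variables with average $\bar\xi$, and two relevant variables $\bar\xi/2\pm\sqrt{35/36}\,\xi_0$, with $\xi_0$ an independent standard normal variable. The kernel of a block is spanned by $(1,1,-\frac19,\dots,-\frac19)$. So $\ell_1$ minimization fails for every $m$.

For $q=\frac12$ and $\nu<\frac15$, the function $(1+\nu)\|h_J\|_q^q-(1-\nu)\|h_{J^c}\|_q^q$ is negative at this kernel vector. By compactness, it is at most a constant times $\|h\|_\Sigma^q$ on each block. H\"older's inequality over the blocks gives $k_\nu=O(s)$, and $h=\beta^*$ shows that $k_0\asymp s$. Thus $\ell_{1/2}$ minimization has a sharp threshold of order $s\log(n/m)$.
\end{Example}

\begin{Example}[The bound on $\|\Sigma\|$ cannot be relaxed]
Fix $0<\theta<1$, and let the irrelevant variables come in groups of $\lceil(n/m)^\theta\rceil$ identical copies. Then $\log\|\Sigma\|\sim\theta L$ and $k_0=s$. Merging copies does not increase the $\ell_q$ norm, so the problem is equivalent to one with a single variable per group. By Theorem \ref{thm-CP} for that problem, the threshold is $(1-\theta)\alpha_qk_0\log(n/m)$. So the condition $\log\|\Sigma\|=o(L)$ cannot be replaced by $\log\|\Sigma\|\le\theta L$ for any fixed $\theta>0$. Theorem \ref{thm-any} still applies to such designs.
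\end{Example}

\end{document}
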